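# SECOND-ORDER ANALYSIS OF UNIT-DEMAND VEHICLE ROUTING WITH LARGE CAPACITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider unit-demand Euclidean vehicle routing with $n$ independent, identically distributed customers, fixed depots, and vehicles of capacity $Q$. For uniform customers in the unit square, Bompadre, Dror and Orlin (2007) raised the radial lower bound by a constant fraction of the traveling salesman cost. We ask whether the traveling salesman lower bound can likewise be raised by a constant fraction of the radial cost. If a depot lies in the square, it cannot. When $Q/\sqrt n\to\infty$ and $n/Q\to\infty$, the optimal cost exceeds the traveling salesman cost by $(2\delta+o(1))\,n/Q$ in mean, where $\delta$ is the distance from the set of depots to the square. More generally, for piecewise Lipschitz densities bounded away from zero on a finite union of convex polygons, the second term is the radial cost computed as if travel through the populated region were free. We also exhibit two depots for which assigning customers to their nearest depot loses a constant factor in expectation when $Q$ is a large constant multiple of $\sqrt n$.

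*Keywords:* Vehicle routing problem; traveling salesman problem; radial cost; Poisson process

*2020 Mathematics Subject Classification:* Primary 60D05; Secondary 90B06, 68W40

## 1. Introduction

### 1.1. The radial cost and the tour cost

In the unit-demand vehicle routing problem (VRP), $n$ customers in the plane must be served by routes of minimum total length. Each route leaves a depot, serves at most $Q$ customers, and returns to the same depot. The number of routes is unrestricted.

Two quantities govern the optimal cost $c(\mathrm{VRP})$. One is the length $c(\mathrm{TSP})$ of a shortest traveling salesman tour through the customers. The other is the radial cost $R$, which is $2/Q$ times the sum of the distances from the customers to their nearest depots. For a single depot and customers in a bounded region, Haimovich and Rinnooy Kan [7] (see also [2]) showed that
$$\max\{R,\,c(\mathrm{TSP})\}\le c(\mathrm{VRP})\le R+c(\mathrm{TSP})+O(1).$$
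The upper bound comes from the iterated tour partitioning (ITP) heuristic. For uniform customers in the unit square, $R$ is of order $n/Q$, and $c(\mathrm{TSP})\sim\beta\sqrt n$ for a constant $\beta>0$ [3].

Bompadre, Dror and Orlin [4] proved that the tour cost is never absorbed by the radial cost. There is a $\bar c>0$ such that, for $Q\ge2$, we have $c(\mathrm{VRP})\ge R+\bar c\sqrt n$ with probability tending to 1, even when $R$ is much larger than $\sqrt n$. Their result suggests the mirror-image question. *Is $c(\mathrm{VRP})\ge c(\mathrm{TSP})+cR$ for some $c>0$, even when the tour cost dominates? If so, what is the best $c$?*

We answer this question. Our contributions are the following.

1. For uniform customers in the unit square, with $Q/\sqrt n\to\infty$ and $n/Q\to\infty$, we prove that
$$\frac{c(\mathrm{VRP})-c(\mathrm{TSP})}{n/Q}\longrightarrow 2\delta\quad\text{in }L^1,$$
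where $\delta$ is the distance from the set of depots to the square. If a depot lies in the square, the entire radial cost is therefore absorbed: $c(\mathrm{VRP})=c(\mathrm{TSP})+o(R)$.
2. In the same range of $Q$, we find the second term for piecewise Lipschitz densities bounded away from zero on a finite union of convex polygons. It is a *reduced radial cost*, in which only travel over unpopulated ground is charged. The relative error decays polynomially (Theorem 1).
3. We show that the points of a Poisson process in a suitable rectangle can be covered by many end-to-end round trips, at a cost above the optimal tour that is negligible per trip and per unit of distance (Proposition 1).
4. For the square and the same range of $Q$, we show that asymptotically all vehicles leave from the depots closest to the square, and that they are asymptotically full if $\delta>0$. We also give an example in which the nearest-depot assignment used in [4] is not asymptotically optimal when $Q$ is a large multiple of $\sqrt n$, however well each depot routes its customers (Section 5.2).

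The closest earlier results are those of Mathieu and Zhou [11] and Nie and Zhou [12], who lowered the bound of [4] on the ratio of ITP to 1.915 and 1.55, respectively. The idea of serving customers on the way to a distant district was used in [11]. For $Q=\sqrt n$ and a particular remote depot, it saves about $0.00007\sqrt n$ relative to $R+\beta\sqrt n$. Theorem 5 of [12] implies that $c(\mathrm{VRP})\ge c(\mathrm{TSP})+2\delta n/Q-O(1)$ for the square with one depot, and our lower bounds are extensions of that argument. The new part of our result is the matching upper bound. To our knowledge, no upper bound with a second term smaller than $R$ had been proved for $\sqrt n\ll Q\ll n$. An additive line-haul term also appears in the approximation formulas that go back to Daganzo [5].

The difficulty is that $n/Q$ may grow arbitrarily slowly. We cannot afford to replace the optimal tour by an explicit one, nor even to replace its length by $\beta\sqrt n$, and little is known about its shape. We use a dichotomy. If an optimal tour has few long strands, a few short links between them create long paths. If it has many, then many have nearly the same endpoints and are already the paths we need. In the second case the location of the paths is random, and a variance bound lets us prescribe it.

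Several tools are borrowed. Patching along boundaries is due to Karp [8], and the variance bound follows Steele [13]. Reflecting a crossing is a standard device in percolation. Aldous and Krikun [1] concatenate paths across boxes of Poisson points, although their paths need not visit all the points.

Section 2 contains the deterministic bounds, and Section 3 studies round trips through Poisson points. In Section 4 we construct a solution and prove the main theorem. Section 5 gives its consequences for the unit square, and Section 6 is a summary.

### 1.2. Notation

Let $A_1,\dots,A_s$ be compact convex polygons with nonempty, pairwise disjoint interiors, and let $A$ be their union. The customers $X=\{X_1,\dots,X_n\}$ are independent with density $f$. We assume that $f$ vanishes outside $A$, and that on the interior of each $A_i$ it is Lipschitz and bounded below by a positive constant. The depots form a fixed finite set $Y$. The capacity is an integer $1\le Q\le n$, and we write
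$$k=\frac nQ,\qquad w=\frac{Q}{\sqrt n},\qquad \varepsilon=\min\{k,w\}^{-1/15}.$$
Note that $kw=\sqrt n$ and $\varepsilon k\ge1$.

For a finite set $Z$, let $\tau(Z)$ be the length of a shortest closed curve through $Z$, with $\tau(\emptyset)=0$. Thus $c(\mathrm{TSP})=\tau(X)$. The perimeter of a polygon $U$ is $\operatorname{per}(U)$.

A *graph* is a finite multigraph drawn with straight edges, which we subdivide when convenient. Its length $|G|$ is counted with multiplicity. It is *even* if all its degrees are even. A connected even graph can be traversed by a closed curve, so $|G|\ge\tau(Z)$ if such a graph passes through $Z$.

The letter $C$ denotes positive constants that may change from line to line. They depend only on the $A_i$, $f$ and $Y$, and in Section 3 they are absolute.

## 2. Bounds on the optimal cost of the VRP

We begin with two patching lemmas of the kind used in [8]. For a closed polygonal curve $T$ and a closed convex polygon $U$, let $T_{\rm in}$ be the closure of the part of $T$ in the interior of $U$. Let $T_{\rm out}$ be the closure of the part outside $U$.

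**Lemma 1.** *If $T$ meets $\partial U$, then each of $T_{\rm in}$ and $T_{\rm out}$ can be extended to a connected even graph containing $\partial U$ by adding length at most $2\operatorname{per}(U)$.*

*Proof.* Every component of either part meets $\partial U$. The vertices of odd degree lie on $\partial U$ and are even in number. Add $\partial U$ once. Then list the odd vertices in cyclic order, and add the boundary arcs from the first to the second, from the third to the fourth, and so on. ∎

**Lemma 2.** *Let $T$ be an optimal tour of a finite set $Z$, and let $U$ be a convex polygon.*

(a) *We have $\tau(Z\cap U)+\tau(Z\setminus U)\le\tau(Z)+4\operatorname{per}(U)$.*

(b) *If $T$ meets $\partial U$, then $|T_{\rm in}|\le\tau(Z\cap U)+3\operatorname{per}(U)$.*

*Proof.* If $T$ misses $\partial U$, one of the two sets in (a) is empty. Otherwise (a) follows from Lemma 1.

For (b), extend $T_{\rm out}$ as in Lemma 1. Attach an optimal tour of $Z\cap U$ to $\partial U$ by a doubled segment, which costs at most $2\operatorname{diam}(U)\le\operatorname{per}(U)$. This gives
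$$\tau(Z)\le|T_{\rm out}|+\tau(Z\cap U)+3\operatorname{per}(U).\tag{1}$$
Since $|T_{\rm in}|+|T_{\rm out}|\le\tau(Z)$, the claim follows. ∎

We now define the quantity that will replace $R$.

**Definition 1.** Form the complete graph on the $s+1$ nodes $Y,A_1,\dots,A_s$, weighting each edge by the Euclidean distance between the two sets. Let $d_i$ be the weight of a shortest path from $Y$ to $A_i$, and put $d(x)=d_i$ for $x\in A_i$. The *reduced radial cost* is
$$R^*=\frac2Q\sum_{j=1}^n d(X_j).$$

Polygons that touch have the same $d_i$, so $d$ is well defined. Clearly $R^*\le R$. If $A$ is connected, then $R^*=2k\operatorname{dist}(Y,A)$.

**Lemma 3.** *Consider any feasible solution for any customer locations in $A$, and let $\Lambda$ be the length of its routes outside $A$. Then its cost is at least $c(\mathrm{TSP})+\Lambda-C$, and $\Lambda\ge R^*$.*

*Proof.* Fix a closed polygonal curve through all the depots and a vertex of each $A_i$. Together with the routes, it forms a closed curve $T$ that meets every $\partial A_i$. By Lemma 1,
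$$\tau(X\cap A_i)\le|T\cap\operatorname{int}A_i|+2\operatorname{per}(A_i).$$
Summing over $i$ and joining the $s$ tours at cost $C$ proves the first claim.

For the second, consider the function
$$\varphi(z)=\min\Big\{\operatorname{dist}(z,Y),\ \min_i\big(d_i+\operatorname{dist}(z,A_i)\big)\Big\}.$$
It is 1-Lipschitz, vanishes on $Y$, and equals $d_i$ throughout $A_i$. A polygonal path from a depot to $x\in A$ therefore has length at least $d(x)$ outside $A$. Hence a route serving a set $Z$ has length at least $2\max_{x\in Z}d(x)\ge(2/Q)\sum_{x\in Z}d(x)$ outside $A$. Now sum over the routes. ∎

We will also use a crude upper bound. Cutting an optimal tour into $\lceil k\rceil$ paths and joining their ends to a depot gives
$$c(\mathrm{VRP})\le c(\mathrm{TSP})+Ck.\tag{2}$$

## 3. Round trips through Poisson points

The main result of this section is Proposition 1. Throughout, $\Pi$ is a Poisson process of intensity 1 in the plane.

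**Definition 2.** Let $Z$ be a finite set, $a$ and $b$ two points, and $M\ge1$ an integer. Let $H_M(Z;a,b)$ be the minimum total length of $M$ closed curves that each pass through $a$ and $b$ and that together visit all of $Z$. The *surcharge* is
$$e_M(Z;a,b)=H_M(Z;a,b)-\tau(Z).$$

Adding $M$ straight round trips to an optimal tour would cost about $2M|a-b|$. We want a surcharge much smaller than this.

**Lemma 4.** (a) *We have $0\le e_M(Z;a,b)\le4M\operatorname{diam}(Z\cup\{a,b\})$.*

(b) *If a connected even graph $G$ passes through $Z$ and contains $2M$ edge-disjoint trails from $a$ to $b$, then $H_M(Z;a,b)\le|G|$.*

*Proof.* Closed curves through $a$ concatenate into one closed curve, which gives the lower bound in (a). For the upper bound, take $M$ doubled copies of the segment $ab$, and attach an optimal tour of $Z$ to one of them by a doubled segment.

For (b), pair the trails into $M$ closed curves. The remaining edges form an even graph. Since $G$ is connected, each component of that graph meets one of the curves and can be spliced into it. ∎

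The next lemma converts a bound that holds with small probability into a bound on the mean.

**Lemma 5.** *Let $U$ be a rectangle with both sides at least 1, and let $a,b\in U$. If $\mathrm P(e_M(\Pi\cap U;a,b)\le t)\ge p>0$, then*
$$\mathrm E\,e_M(\Pi\cap U;a,b)\le t+C\sqrt{\operatorname{area}(U)/p}.$$

*Proof.* Write $F(\Pi)=e_M(\Pi\cap U;a,b)$, which is bounded by Lemma 4(a). The Poincaré inequality for Poisson processes [9, Theorem 18.7] states that
$$\operatorname{var}F(\Pi)\le\int\mathrm E\big(F(\Pi\cup\{x\})-F(\Pi)\big)^2\,dx.$$
The integrand vanishes outside $U$. For $x\in U$, let $r_x=\min\{\operatorname{dist}(x,\Pi\cap U),\operatorname{diam}U\}$. Adding $x$ increases each of $H_M$ and $\tau$ by an amount in $[0,2r_x]$, so it changes $F$ by at most $2r_x$.

Let $u_1\ge u_2\ge1$ be the sides of $U$, and let $1\le r\le\operatorname{diam}U$. The part of $U$ within distance $r$ of $x$ contains a rectangle with sides $\min\{r,u_1\}/2$ and $\min\{r,u_2\}/2$, whose area is at least $r/6$. Thus $\mathrm P(r_x>r)\le e^{-r/6}$ for all $r\ge1$, and $\operatorname{var}F\le C\operatorname{area}(U)$.

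If $\mathrm EF>t$, Chebyshev's inequality gives $p\le\operatorname{var}F/(\mathrm EF-t)^2$, and the lemma follows. ∎

**Proposition 1.** *For every sufficiently large integer $m$, there are an integer $M$ and numbers $u,v>0$ with*
$$m\le M\le m^4,\qquad u\le m^{10},\qquad v\le\min\{3u,\,3m^9\},\tag{3}$$
*such that the rectangle $V=[0,u]\times[-v,v]$ satisfies*
$$\mathrm E\,e_M\big(\Pi\cap V;(0,0),(u,0)\big)\le\frac{CMu}{m}.$$

*Proof.* Set
$$\ell=m^8,\qquad L=m^2\ell,\qquad h=\sqrt m,\qquad U_0=[0,L]\times[-3m\ell,3m\ell],$$
and let $a_0=(0,0)$ and $b_0=(L,0)$.

Let $\mathcal G$ be the event that every point of $U_0$ is within distance $h$ of $\Pi\cap U_0$, and that no two points of $\Pi\cap U_0$ share a coordinate. The rectangle $U_0$ is a union of at most $Cm^{19}$ squares of side $h/2$, each of which is empty with probability $e^{-m/4}$. Hence $\mathrm P(\mathcal G)\ge2/3$ for large $m$.

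Suppose that $\mathcal G$ occurs, and let $T$ be an optimal tour of $\Pi\cap U_0$. Traverse $T$ once and cut it into consecutive *arcs*, ending an arc as soon as either coordinate differs by $\ell$ from its value at the start of that arc. The last arc ends when the tour is complete. Every arc has horizontal and vertical extent at most $2\ell$. Let $B$ be the number of arcs.

*Case 1: $B\le L/h$.* Consider the $2m$ horizontal segments $[0,L]\times\{3j\ell\}$, for $-m<j\le m$. Since $3\ell-2h>2\ell$, no arc comes within distance $h$ of two of them.

Fix one of these segments. It is connected, and it is covered by the closed $h$-neighborhoods of the arcs. So there are distinct arcs $\gamma_1,\dots,\gamma_r$, all within distance $h$ of the segment, with the following properties: $\gamma_1$ is within $h$ of its left end, $\gamma_r$ is within $h$ of its right end, and consecutive arcs are within $2h$ of each other.

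Join consecutive arcs by links of length at most $2h$. Join $a_0$ to $\gamma_1$ and $\gamma_r$ to $b_0$ by links of length at most $3m\ell+h$. The links, together with a portion of each $\gamma_i$, form a trail from $a_0$ to $b_0$.

Different segments use different arcs, so the $2m$ trails are edge-disjoint, and there are at most $B$ links between arcs in all. Adding two copies of every link to $T$ gives a connected even graph. By Lemma 4(b),
$$e_m(\Pi\cap U_0;a_0,b_0)\le4hB+8m(3m\ell+h)\le30L.\tag{4}$$

*Case 2: $B>L/h$.* Call a rectangle a *window* if it is contained in $U_0$ and is a product, in either order, of intervals $[i\ell/2,(i+1)\ell/2]$ and $[j\ell,(j+3)\ell]$ with $i,j\in\mathbb Z$. There are at most $24m^3$ windows. Every arc but the last moves by $\ell$ in one coordinate and has extent at most $2\ell$ in the other. It therefore has a subarc that lies in a window and joins the two long sides of that window. Choose one such subarc for each of these arcs.

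Divide each long side into $3m$ equal intervals, and call their midpoints *ports*. The *type* of a chosen subarc is the triple $(U,a,b)$ consisting of its window and the ports nearest to its two ends, with $a$ on the left or lower long side. There are at most $216m^5$ types. Since $B>m^{19/2}$, for large $m$ some type $(U,a,b)$ is shared by $2m^4$ subarcs.

No edge of $T$ is parallel to an axis, so these subarcs belong to $T_{\rm in}$ for the window $U$. By Lemmas 1 and 2(b), $T_{\rm in}$ extends to a connected even graph through $\Pi\cap U$ of length at most $\tau(\Pi\cap U)+35\ell$. Join the two ends of each of the $2m^4$ subarcs to $a$ and $b$ by doubled segments, each costing at most $\ell/m$. By Lemma 4(b),
$$e_{m^4}(\Pi\cap U;a,b)\le35\ell+4m^3\ell\le5m^3\ell.\tag{5}$$

*Choice of the rectangle.* We have shown that, on $\mathcal G$, either the surcharge in (4) is at most $30L$ or the surcharge in (5) is at most $5m^3\ell$ for some type.

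Suppose that the first of these events has probability at least $1/3$. Since $\operatorname{area}(U_0)\le L^2$, Lemma 5 gives $\mathrm E\,e_m(\Pi\cap U_0;a_0,b_0)\le CL$. We may then take $M=m$ and $V=U_0$.

Otherwise there is a *nonrandom* type $(U,a,b)$ for which the second event has probability at least $1/(648m^5)$. With $M=m^4$, Lemma 5 gives
$$\mathrm E\,e_M(\Pi\cap U;a,b)\le5m^3\ell+Cm^{5/2}\ell\le CM\ell/m.$$
The law of $\Pi$ is invariant under isometries. We may therefore assume that $a=(0,0)$, that $U\subseteq[0,\ell/2]\times[-3\ell,3\ell]$, and that $b$ lies on the vertical line through $(\ell/2,0)$. Let $U'$ and $a'=(\ell,0)$ be the reflections of $U$ and $a$ in this line, and put $V=[0,\ell]\times[-3\ell,3\ell]$.

Concatenate at $b$, in pairs, the $M$ optimal curves for $U$ and the $M$ optimal curves for $U'$. Attach an optimal tour of the other points of $\Pi\cap V$ by a doubled segment. Two applications of Lemma 2(a) show that, almost surely,
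$$e_M(\Pi\cap V;a,a')\le e_M(\Pi\cap U;a,b)+e_M(\Pi\cap U';b,a')+C\ell.$$
The two surcharges on the right have the same mean. The proposition follows with $u=\ell$ and $v=3\ell$. ∎

## 4. Probabilistic analysis

We now construct a solution whose expected cost matches Lemma 3. Vehicles travel in groups of $M$, and they cross populated ground through chains of small copies of $V$. They serve the customers of these copies on the way, which uses only a small part of their capacity.

Let $m=\lfloor1/\varepsilon\rfloor$. Until the proof of Theorem 1, we assume that $m\ge m_1$, where $m_1$ is a sufficiently large constant depending on the $A_i$, $f$ and $Y$. We have
$$k\ge m^{15},\qquad w\ge m^{15},\qquad \sqrt n\ge m^{30}.\tag{6}$$
Take $M$, $u$, $v$ and $V$ from Proposition 1.

### 4.1. Districts, lanes and blocks

Intersect each $A_i$ with the squares of a grid of mesh $1/m$, and call the pieces with nonempty interior *districts*. There are at most $Cm^2$ districts, each of diameter at most $2/m$ and perimeter at most $4/m$. For a district $D\subseteq A_i$, fix a point $z_D\in D$ and put
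$$d_D=d_i,\qquad p_D=\mathrm P(X_1\in D),\qquad n_D=(1+1/m)np_D+Q.$$

Let $Q'=\lfloor(1-1/m)Q\rfloor\ge(1-2/m)Q$. We allot to $D$ a total of $g_D=\lceil n_D/(MQ')\rceil$ *convoys*, each consisting of $M$ vehicles. Then $Mg_D\le(1+C/m)kp_D+2M$. Since $m^2M\le k/m$, the total number of convoys, $g=\sum_Dg_D$, satisfies
$$g\le\frac{Ck}{M}\le\frac{Ck}m,\qquad\text{and}\qquad\sum_D2Mg_Dd_D\le\mathrm ER^*+\frac{Ck}{m}.\tag{7}$$

A shortest path in Definition 1 yields a polygonal path from a depot to $z_D$. It consists of connecting segments of total length $d_D$ and at most $s$ *chords*, each contained in one of the polygons.

We perturb the chords separately for each convoy. Fix $\rho>0$ and, for each $j$, a disk $O_j$ of radius $\rho$ such that the concentric disk of radius $2\rho$ lies in $A_j$. For each convoy and each of its chords $\sigma\subseteq A_j$, choose $\xi$ uniformly in $O_j$. These choices are independent of each other and of the customers. The corresponding *lane* is the segment
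$$(1-1/m)\,\sigma+\xi/m.$$
By convexity, its distance from $\partial A_j$ is at least $\rho/m$. The *itinerary* of the convoy is obtained by replacing each chord by its lane and two segments of length at most $C/m$.

Next we lay *blocks* along each lane. The block with entry point $z$ is a copy of $V$ scaled by $(nf(z))^{-1/2}$. It is placed so that its *axis*, the image of $[0,u]\times\{0\}$, starts at $z$ and runs forward along the lane. The first entry point is the start of the lane, and each later one is the end of the preceding axis. We stop when the next axis would not fit in the lane. By (3) and (6), every block has diameter at most
$$\eta:=\frac{Cm^{10}}{\sqrt n}<\frac\rho m,$$
so it lies in the interior of one polygon.

Call a block *free* if its entry point is at distance more than $2\eta$ from every other lane. Free blocks have pairwise disjoint interiors. For a block $W$, we write $H_M(W)$ and $e_M(W)$ for the quantities of Definition 2, applied to $X\cap W$ and the two ends of the axis.

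### 4.2. Cost and feasibility

**Lemma 6.** *Let $\Lambda_0$ be the total length of the lanes that is not covered by axes of their free blocks. Then $\mathrm E\Lambda_0\le Cg/m$.*

*Proof.* Condition on one lane, and let $z$ be one of its entry points. Another lane comes within $2\eta$ of $z$ only if its $\xi$ falls in a fixed strip of width $4\eta m$, which has probability at most $C\eta m$. There are at most $sg$ lanes. By (6) and (7), the block at $z$ fails to be free with probability at most
$$Cg\eta m\le Ck\eta\le Cm^{10}/w\le C/m.$$
Each lane has length at most $C$, and the part beyond its last block has length at most $\eta$. Summing over the lanes proves the lemma. ∎

**Lemma 7.** *Conditionally on the lanes, a block $W$ whose axis has length $\lambda$ satisfies $\mathrm E\,e_M(W)\le CM\lambda/m$.*

*Proof.* Let $z$ be the entry point, and let $p=\mathrm P(X_1\in W)$. Both $p$ and the area of $W$ are at most $Cm^{19}/n$.

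By Le Cam's inequality [10], the binomial law with parameters $n$ and $p$ is within total variation distance $np^2$ of the Poisson law with mean $np$. Hence $X\cap W$ is within that distance of a Poisson process on $W$ of intensity $nf$. This process is in turn within distance $n\int_W|f-f(z)|$ of a Poisson process of constant intensity $nf(z)$. Since $f$ is Lipschitz on $W$, (6) bounds the sum of the two distances by
$$\frac{Cm^{38}}n+\frac{Cm^{29}}{\sqrt n}\le\frac Cm.$$

For the process of constant intensity, Proposition 1 and scaling bound the mean surcharge by $CM\lambda/m$. For any set of points in $W$, the surcharge lies in $[0,CM\lambda]$, by Lemma 4(a) and $v\le3u$. The lemma follows. ∎

**Lemma 8.** *Let $\mathcal F$ be the event that each district $D$ contains at most $n_D$ customers, and that the blocks of each convoy together contain at most $Q/m$ customers. Then $\mathrm P(\mathcal F)\ge1-C/m$.*

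*Proof.* We use the Chernoff bound $\mathrm P(N\ge\nu+t)\le\exp(-t^2/(2\nu+t))$ for a binomial variable $N$ with mean $\nu$.

For a district, take $t=\nu/m+Q$. The bound is then at most $e^{-Q/(3m)}$.

For a convoy, condition on the lanes. Its blocks have width at most $Cm^9/\sqrt n$ and total axis length at most $C$. Thus $\nu\le Cm^9\sqrt n\le Q/(2m)$ by (6). With $t=Q/(2m)$, the bound is at most $e^{-Q/(6m)}$.

There are at most $Cn$ districts and convoys, and $Q/m\ge\sqrt n$. So $\mathcal F$ fails with probability at most $Cne^{-\sqrt n/6}\le C/m$. ∎

These estimates give the main result.

**Theorem 1.** *Under the assumptions of Section 1.2, for all $1\le Q\le n$,*
$$\mathrm E\,\big|c(\mathrm{VRP})-c(\mathrm{TSP})-R^*\big|\le C\,\frac nQ\,\max\Big\{\frac Qn,\ \frac{\sqrt n}{Q}\Big\}^{1/15}.$$
*In particular, if $Q/\sqrt n\to\infty$ and $n/Q\to\infty$, then*
$$\frac{c(\mathrm{VRP})-c(\mathrm{TSP})}{n/Q}\longrightarrow2\,\mathrm E\,d(X_1)\quad\text{in }L^1.$$

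*Proof.* Put $\Delta=c(\mathrm{VRP})-c(\mathrm{TSP})-R^*$. Lemma 3 gives $\Delta\ge-C$, so $\mathrm E|\Delta|\le\mathrm E\Delta+2C$. Since $\varepsilon k\ge1$, it suffices to prove that $\mathrm E\Delta\le C\varepsilon k$. If $m<m_1$, this follows from (2). Assume then that $m\ge m_1$, and ignore the null event that a customer lies on the boundary of a block or a district.

On $\mathcal F$ we define a solution in three steps.

1. In each free block $W$, take $M$ closed curves attaining $H_M(W)$, and give one to each vehicle of the convoy. Each customer in $W$ is served by a vehicle whose curve visits it.
2. Each vehicle travels twice along every part of its convoy's itinerary other than the axes of that convoy's free blocks.
3. Let $Z_D$ be the set of customers in district $D$ that lie in no free block. Cut an optimal tour of $Z_D$ into at most $Mg_D$ paths of at most $Q'$ customers each. Give these paths to distinct vehicles allotted to $D$, and join the ends of each path to $z_D$.

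The pieces given to a vehicle form a connected even graph containing its depot. The vehicle serves at most $Q/m+Q'\le Q$ customers. The solution is therefore feasible, and on $\mathcal F$,
$$c(\mathrm{VRP})\le\sum_{W\text{ free}}H_M(W)+\sum_D\tau(Z_D)+\sum_DMg_D\Big(2d_D+\frac Cm\Big)+2M\Lambda_0.\tag{8}$$

The perimeter of a block is at most 14 times the length of its axis, and all the axes together have length at most $Cg$. The districts have total perimeter at most $Cm$. Apply Lemma 2(a) successively to the free blocks and then to the districts. This gives
$$\sum_{W\text{ free}}\tau(X\cap W)+\sum_D\tau(Z_D)\le c(\mathrm{TSP})+Cg+Cm\le c(\mathrm{TSP})+\frac{Ck}m.\tag{9}$$
By (7), (8) and (9), on $\mathcal F$ we have
$$c(\mathrm{VRP})-c(\mathrm{TSP})\le\mathrm ER^*+\frac{Ck}m+\sum_{W\text{ free}}e_M(W)+2M\Lambda_0.$$

Every term on the right is nonnegative. By Lemmas 6 and 7, each of the last two has mean at most $CMg/m\le Ck/m$. By (2) and Lemma 8, the complement of $\mathcal F$ contributes at most $Ck/m$ to the mean of the left side. Hence $\mathrm E\Delta\le Ck/m\le C\varepsilon k$.

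Finally, $R^*/k\to2\,\mathrm E\,d(X_1)$ in $L^1$ by the law of large numbers, which gives the second assertion. ∎

## 5. Uniform customers in the unit square

In this section the customers are uniform in $S=[0,1]^2$, and $\delta=\operatorname{dist}(Y,S)$. Thus $R^*=2\delta k$.

### 5.1. A single depot

Let $\mu$ be the mean distance from a customer to the depot, so that $\mathrm ER=2\mu k$. If $k,w\to\infty$, Theorem 1 gives
$$\frac{c(\mathrm{VRP})-c(\mathrm{TSP})}{R}\longrightarrow\frac\delta\mu\quad\text{in probability}.$$
This answers the question of Section 1.1: in this range the best constant is $\delta/\mu$, which vanishes exactly when the depot lies in the square.

When $\delta=0$, some excess remains because the routes crowd together near the depot. The following bound adapts the argument of [12, Theorem 5].

**Proposition 2.** *Suppose that there is one depot and that it lies in $S$. There are constants $\theta,k_0>0$ such that, if $k\ge k_0$ and $w\ge1$, then*
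$$\mathrm E\big(c(\mathrm{VRP})-c(\mathrm{TSP})\big)\ge\theta k/w.$$

*Proof.* Let $r=\theta/w$, where $\theta\le1/4$. Let $U$ be the square of side $2r$ centered at the depot, and let $N$ be the number of customers in $U$. Then $\mathrm EN\le4r^2n\le n/4$.

At least $(n-N)/Q$ routes of an optimal solution leave $U$, and each has length at least $2r$ in the interior of $U$. If $N<n$, the derivation of (1) applies to the closed curve formed by all the routes, and it yields
$$c(\mathrm{VRP})-c(\mathrm{TSP})\ge2r(n-N)/Q-\tau(X\cap U)-24r.$$
This also holds if $N=n$, since the left side is nonnegative.

By Few's bound [6], $\tau(X\cap U)\le Cr\sqrt N$. Taking expectations and using $r\sqrt n=\theta k$, we obtain the lower bound $r(3k/2-C\theta k-24)$. This is at least $rk$ when $\theta$ is small and $k_0$ is large. ∎

Theorem 1 is uniform in $Q$, so it also applies when $Q$ is of order $\sqrt n$. Combining it with Proposition 2 and the limit $\mathrm E\,c(\mathrm{TSP})/\sqrt n\to\beta$ gives the following.

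**Corollary 1.** *Suppose that there is one depot, that it lies in $S$, and that $Q/\sqrt n\to\omega\in(1,\infty)$. Then*
$$\beta+\frac{\theta}{\omega^2}\le\liminf_{n\to\infty}\frac{\mathrm E\,c(\mathrm{VRP})}{\sqrt n}\le\limsup_{n\to\infty}\frac{\mathrm E\,c(\mathrm{VRP})}{\sqrt n}\le\beta+\frac{C}{\omega^{16/15}}.$$

**Remark 1.** For large $\omega$, Theorem 3 of [4] bounds the ratio of ITP by $1+2\mu/(\beta\omega)$. It does so by comparing the guarantee $R+c(\mathrm{TSP})$ with $c(\mathrm{TSP})$. By Corollary 1, for a depot in $S$, comparing that guarantee with the true optimum gives the same coefficient of $1/\omega$. No better lower bound on the optimum can improve this coefficient.

### 5.2. Several depots

Let $Y=\{y_1,\dots,y_J\}$ and $\delta_j=\operatorname{dist}(y_j,S)$, so that $\delta=\min_j\delta_j$. Lemma 12 of [4] gives an optimal solution in which all but one vehicle per depot are at least half full. When $\delta>0$ and $k,w\to\infty$, much more is true.

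**Corollary 2.** *In any optimal solution, let $K_j$ be the number of nonempty routes from $y_j$, and let $K=\sum_jK_j$. Suppose that $Q/\sqrt n\to\infty$ and $n/Q\to\infty$. Then $K_j/k\to0$ in $L^1$ for every $j$ with $\delta_j>\delta$. If $\delta>0$, then also $K/k\to1$ in $L^1$.*

*Proof.* A nonempty route from $y_j$ has length at least $2\delta_j$ outside $S$. By Lemma 3,
$$2\sum_j(\delta_j-\delta)K_j+2\delta(K-k)\le c(\mathrm{VRP})-c(\mathrm{TSP})-R^*+C.$$
Every term on the left is nonnegative, and the right side has mean $o(k)$ by Theorem 1. ∎

The multidepot heuristic of [4] first assigns every customer to its nearest depot. Let $c(\mathrm{NEAR})$ be the least cost of a solution that respects this assignment. Let $S_j$ be the intersection of $S$ with the Voronoi cell of $y_j$, and define
$$\kappa=\sum_j\operatorname{area}(S_j)\operatorname{dist}(y_j,S_j)-\delta\ \ge0,$$
where cells of zero area are omitted.

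**Corollary 3.** *For all $1\le Q\le n$,*
$$\mathrm E\big(c(\mathrm{NEAR})-c(\mathrm{VRP})\big)\ge(2\kappa-C\varepsilon)k.$$
*If $\kappa>0$ and $Q/\sqrt n$ tends to a sufficiently large finite limit, then*
$$\liminf_{n\to\infty}\frac{\mathrm E\,c(\mathrm{NEAR})}{\mathrm E\,c(\mathrm{VRP})}>1.$$

*Proof.* Apply Lemma 3 to each polygon $S_j$ with the single depot $y_j$, and use $\sum_j\tau(X\cap S_j)\ge c(\mathrm{TSP})-C$. This gives
$$\mathrm E\,c(\mathrm{NEAR})\ge\mathrm E\,c(\mathrm{TSP})+2(\kappa+\delta)k-C.$$
The first claim now follows from Theorem 1. Under the hypotheses of the second, $C\varepsilon\le\kappa$ for large $n$, while $k$ and $\mathrm E\,c(\mathrm{VRP})$ are both of order $\sqrt n$. ∎

**Example 1.** Let $y_1=(\tfrac12,\tfrac12)$ and $y_2=(\tfrac54,\tfrac12)$. Then $S_2=[\tfrac78,1]\times[0,1]$, $\delta=0$ and $\kappa=1/32$. One eighth of the square is nearer to $y_2$, yet an optimal solution sends only $o(n/Q)$ vehicles from $y_2$ when $\sqrt n\ll Q\ll n$. By Theorem 5 of [4], the nearest-depot assignment is asymptotically optimal when $Q/\sqrt n$ tends to $0$ or $\infty$. By Corollary 3, it is not asymptotically optimal here when the limit is large and finite.

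## 6. Summary

We have determined the second term of the optimal routing cost for $\sqrt n\ll Q\ll n$, with fixed depots and the densities of Section 1.2. To this order, vehicles pay only for crossing ground on which there are no customers. The two classical lower bounds thus behave differently. By [4], a fraction of the tour cost is paid on top of the radial cost. When the populated region is connected and contains a depot, no fraction of the radial cost is paid on top of the tour cost in this range.

Two questions remain open. We have not optimized the exponent $1/15$, and Proposition 2 shows only that it cannot exceed 1. Also, when $n/Q$ is bounded, our estimate says no more than (2). We do not know whether $c(\mathrm{VRP})-c(\mathrm{TSP})$ then tends to zero for a depot inside the square.
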